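# On unwrapping modulo 1 samples of a function without denoising them

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $n$ equispaced samples of an $\alpha$-Hölder function $f$ are corrupted by Gaussian noise and then reduced modulo 1. The methods known to recover $f$ first denoise the samples and then unwrap them. The unwrapping rules themselves only add up functions of pairs of samples. We ask how far such rules can go on their own, and what is gained if $D$ samples may interact in each term. Let the Hölder constant be $n^{\alpha\theta}$, so that $f$ can wrap about $n^\theta$ times. We determine the exponent of the minimax risk for every $D\ge2$, $\alpha\in(0,1]$ and $\theta\in[0,1)$. With $r=\lceil D/2\rceil$, the risk vanishes if $\theta<r/(r+1)$ and diverges if $\theta>r/(r+1)$. Thus pairs can follow about $n^{1/2}$ wraps, triples about $n^{2/3}$, and quadruples do not improve on triples. Matching the two-stage methods on Lipschitz functions requires $D$ of order $\log n$.

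## 1 Introduction

Modulo samples arise in self-reset analog-to-digital converters [3] and in phase unwrapping. Cucuringu and Tyagi [7, 8] proposed to recover a function from such samples in two stages. The first denoises the samples on the unit circle. The second unwraps them, either with a quotient tracker (QT) or by ordinary least squares (OLS) on the wrapped differences of samples at most $k$ apart. In their experiments, OLS on the raw samples breaks down at noise levels that the two-stage method still handles.

Later theory has kept the two stages [9, 10, 17]. In particular, the bounds of Fanuel and Tyagi [9] for nearest neighbour denoising followed by QT allow Lipschitz constants up to order $n/\log n$.

It is natural to ask whether the first stage is needed. Noise makes least squares unwrapping underestimate slopes [2], but a bias can be corrected. One may also enlarge $k$, weight the edges, or use triples of samples. All these modifications give sums of terms that each involve a bounded number of samples. We call that number the *order* of the rule, and we find the best exponent of the risk at each order.

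In hypothesis testing the order is known as the coordinate degree [14], and estimation by polynomials of low degree was studied by Schramm and Wein [15]. We know of no such analysis for unwrapping. There is a noiseless theory of quadratic formulas for the winding number, which fail at Hölder exponents $\alpha\le1/3$ [13, 6, 11, 16]. The obstruction found here is of a different kind. It comes from the variance and is already present for Lipschitz functions. It disappears without noise, since QT is then exact whenever consecutive values of $f$ differ by less than $1/2$.

Our contributions are as follows.

1. We construct an unwrapping rule of order $\max\{2,2r-1\}$ from a trigonometric polynomial that telescopes even if $r-1$ of its arguments are arbitrary. We also show that OLS, with a wide band and a corrected right-hand side, reaches the threshold for pairs.
2. We prove a lower bound for all rules of order $2r$ that matches this construction up to a factor $n^{o(1)}$ (Theorem 1).
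3. We show that order $\log n$ is necessary when the Lipschitz constant is of order $n/\log n$ (Theorem 2).

**Outline of paper.** Section 2 defines the model and the order of a rule. Section 3 introduces the kernels, and Section 4 turns them into unwrapping rules. Section 5 states the theorems and derives them from a sequence of lemmas. Section 6 lists what remains open. The lemmas are proved in the appendix.

## 2 Problem setup

For $\alpha\in(0,1]$ and $M>0$, let $\mathcal H(\alpha,M)$ be the set of $f:[0,1]\to\mathbb R$ with $|f(x)-f(x')|\le M|x-x'|^\alpha$ for all $x,x'$. Put $x_i=(i-1)/(n-1)$ and $f_i=f(x_i)$. We observe
$$y_i=(f_i+\eta_i)\bmod 1,\qquad \eta_i\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.},\qquad i\in[n],$$
where $\sigma>0$ is fixed and known.

A statistic has **order $D$** if it is a finite sum of square integrable functions, each depending on at most $D$ of the $y_i$. These functions are arbitrary, and the samples in one term need not be neighbours. A rule $\widehat{\mathbf f}=(\widehat f_1,\dots,\widehat f_n)$ has order $D$ if each coordinate does.

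On raw samples, QT has order 2. So does OLS, for any graph and any fixed weights. Denoising over sliding windows of $w$ samples and then applying QT has order $w+1$.

As in [7], errors are measured after the best global shift. The *risk* of a rule is
$$\sup_{f\in\mathcal H(\alpha,M)}\ \mathbb E\,\min_{c\in\mathbb R}\frac1n\sum_{i=1}^n(\widehat f_i-f_i-c)^2 ,$$
and $\mathcal R_D$ is its infimum over rules of order $D$. We write
$$\ell=\frac{n}{M^{1/\alpha}},\qquad \beta=\frac{2\alpha}{2\alpha+1}.$$
Thus $f$ needs about $\ell$ samples to change by 1.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\iota=\sqrt{-1}$ and $z_i=e^{2\pi\iota y_i}$. For $q\in\mathbb Z$, let $\rho_q=e^{-2\pi^2\sigma^2q^2}$, so that $\mathbb E z_i^q=\rho_qe^{2\pi\iota qf_i}$. Trigonometric polynomials have period 1 in each variable. Constants $c,C$ may depend on $\alpha,\sigma$ and on the fixed integers $r,p$ below, but not on $n$, $M$ or block sizes.

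## 3 Telescoping kernels in the angular domain

QT adds up local terms that telescope to $f_n-f_1$. A single bad sample can destroy the telescoping and leave an error in all later estimates. The following lemma gives local terms whose telescoping survives $r-1$ bad arguments. They are trigonometric polynomials, so they can be estimated without bias from noisy data.

**Lemma 1.** *Let $r,p\ge1$ be integers and $d=\max\{2,2r-1\}$. There are real trigonometric polynomials $K$ on $\mathbb R^d$ and $\Theta$ on $\mathbb R^{d-1}$ such that, with*
$$\Phi(s;\mathbf u)=s+\Theta(u_1-s,\dots,u_{d-1}-s),$$
*the following hold for all $0<\omega\le1$.*

1. *If $|s-s'|\le\omega$ and some entry of $\mathbf u$ is within $\omega$ of $s$, then $|\Phi(s;\mathbf u)-\Phi(s';\mathbf u)|\le C\omega^p$.*
2. *If all but at most $r-1$ entries of $\mathbf t\in\mathbb R^d$ are within $\omega$ of $s$, then*
$$\big|K(\mathbf t)-\Phi(s;t_2,\dots,t_d)+\Phi(s;t_1,\dots,t_{d-1})\big|\le C\omega^p .$$

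One should think of $s$ as the unknown local value of $f$. The kernel $K$ does not depend on $s$, because it can read $s \bmod 1$ from the majority of its arguments. This is where the number $2r-1$ comes from.

For $r=1$, the two properties show that $\psi(t):=K(0,t)$ satisfies
$$|\psi(t)-t|\le C|t|^p,\qquad |t|\le1. \tag{3.1}$$

## 4 Rules of bounded order for unwrapping modulo 1 samples

### 4.1 Block averages and main algorithm

For disjoint blocks $B_1,\dots,B_J\subset[n]$, put
$$Z_{j,q}=\frac1{\rho_q|B_j|}\sum_{i\in B_j}z_i^q .$$
Given a trigonometric polynomial $F(t_1,\dots,t_J)$, let $\mathcal U[F]$ be the statistic obtained by replacing each monomial $\prod_je^{2\pi\iota q_jt_j}$ with $\prod_jZ_{j,q_j}$. It is real if $F$ is real, and it has order $d$ if $F$ involves only $d$ variables. Its mean is the average of $F(f_{i_1},\dots,f_{i_J})$ over all choices of $i_j\in B_j$.

> **Algorithm 1** (a rule of order $d=\max\{2,2r-1\}$)
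>
> **Input:** the samples, and integers $r,p\ge1$ and $1\le k_0\le k$.
>
> For each $a\in[n]$, estimate $f_a-f_1$ as follows.
>
> 1. If $a<2k_0$, return $\widehat f_a=0$.
> 2. If $a\ge2dk$, split $[a]$ into consecutive blocks $B_1,\dots,B_J$. The first $d-1$ and the last $d-1$ are *end blocks* of size $k_0$. The others have sizes between $k$ and $2k$.
> 3. If $2k_0\le a<2dk$, take $J=2$, with the first and last $k_0$ indices of $[a]$ as end blocks. For this $a$, use $r=1$ and $d=2$ in the next step.
> 4. With $K$ from Lemma 1, return $\displaystyle\widehat f_a=\sum_{j=1}^{J-d+1}\mathcal U\big[K(t_j,\dots,t_{j+d-1})\big]$.

For fixed $r,p$, each $\widehat f_a$ costs $O(n)$ operations.

### 4.2 Corrected ordinary least squares

For pairs one can stay closer to [7]. Obtain $\varphi$ from the polynomial $\psi$ in (3.1) by dividing its $q$-th Fourier coefficient by $\rho_q^2$. Solve the system
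$$v_j-v_i=\varphi(y_j-y_i),\qquad 0<j-i\le k,$$
in the least squares sense. This is OLS with $\varphi$ in place of the wrapped difference. Let $\widehat f_a$ be the average of the solution over an interval of $\lceil k/2\rceil$ indices containing $a$.

**Lemma 2.** *If $k<n$ and $\omega:=M(2k/n)^\alpha\le1$, this rule has risk at most $C(\omega^2+n^2\omega^{2p}+n/k^2)$.*

Suppose $M=n^{\alpha\theta}$ with $0\le\theta<1/2$. Taking $k=\lceil\ell^{1-\delta}\rceil$ with $\delta$ small, and then $p$ large, makes this bound tend to zero.

## 5 Analysis for the Gaussian noise model

**Theorem 1.** *Fix $\sigma>0$, $\alpha\in(0,1]$, $\theta\in[0,1)$ and $D\ge2$. Let $M=n^{\alpha\theta}$ and $r=\lceil D/2\rceil$. Then*
$$\lim_{n\to\infty}\frac{\log\mathcal R_D}{\log n}=\max\Big\{-\beta(1-\theta),\ \min\big\{\theta-r(1-\theta),\ 2\alpha\theta\big\}\Big\}.$$

Reading off the sign of the right-hand side gives the following.

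**Corollary 1.** *Under the same assumptions, $\mathcal R_D\to0$ if $\theta<\frac r{r+1}$, and $\mathcal R_D\to\infty$ if $\theta>\frac r{r+1}$.*

The lower bound also applies when $D$ grows with $n$.

**Theorem 2.** *Let $\alpha=1$ and $M=n/(\kappa\log n)$ with $\kappa>0$ fixed. There is $c=c(\kappa,\sigma)>0$ such that $\mathcal R_D\ge\sqrt n$ for all large $n$ and all $D\le c\log n$.*

We comment on these statements before proving them.

**1.** The thresholds do not depend on $\alpha$ or $\sigma$. They are $1/2$ for $D=2$, then $2/3$ for $D=3,4$, then $3/4$ for $D=5,6$, and so on. By Lemma 2, no rule of order 2 has a better threshold than corrected OLS.

**2.** The exponent $-\beta(1-\theta)$ is that of ordinary regression with no modulo operation. Order $D$ attains it exactly when $\theta\le(r-\beta)/(r+1-\beta)$. For fixed $M$, Lemma 3 below gives a rule of order 2 with the optimal risk $O(n^{-\beta})$. So a denoising stage is unnecessary for a fixed function, at any fixed noise level.

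**3.** The order $\log n$ in Theorem 2 is attained by the two-stage method of [9] when $\kappa$ is large. Fix a small $\epsilon>0$ and average $z$ over windows of $C_\epsilon\log n$ samples. If $\kappa$ is large enough, Hoeffding's inequality puts every average within $\epsilon\rho_1$ of $\rho_1e^{2\pi\iota f_i}$, with probability at least $1-n^{-3}$. QT on the arguments of these averages then has risk $O(\epsilon^2+1/n)$.

**Proof of Theorem 1.** The upper bound rests on the following estimate.

**Lemma 3.** *If $\omega:=M(4dk/n)^\alpha\le1$, then Algorithm 1 has risk at most*
$$C\Big(\big(k_0/\ell\big)^{2\alpha}+\frac1{k_0}+n^2\omega^{2p}+\frac n{k^{r+1}}\Big).$$

Here $\ell=n^{1-\theta}$ and $d\le D$. Take $k_0=\lceil\ell^\beta\rceil$ and $k=\lceil\ell^{1-\delta}\rceil$ with $0<\delta<1/3$. Then $\omega=O(\ell^{-\alpha\delta})$, so $n^2\omega^{2p}=O(1/n)$ for a large fixed $p$. The risk is therefore $O(\ell^{-\beta}+n\ell^{-(r+1)(1-\delta)})$. The zero rule has risk at most $M^2=n^{2\alpha\theta}$. Using the better of the two rules and letting $\delta\to0$ proves the upper bound.

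The lower bound starts from an inequality in the spirit of Bhattacharyya's bounds [4]. It uses the variance under both hypotheses, and this is what reduces $D$ to $\lceil D/2\rceil$. Put
$$\chi=e^{1/(4\sigma^2)}-1,\qquad S_r(k)=\sum_{j=0}^r\binom kj\chi^j .$$

**Lemma 4.** *Let $\mathbb P_0,\mathbb P_1$ be the laws of $k$ noisy mod 1 samples under any two signals. If $U$ is a statistic of order $2r$ of these samples, then*
$$|\mathbb E_1U-\mathbb E_0U|\le\sqrt{S_r(k)}\,\Big(\sqrt{\operatorname{Var}_0U}+\sqrt{\operatorname{Var}_1U}\Big).$$

Adding one full turn to $f$ inside a block changes the law of that block only. By Lemma 4, a rule that responds to the turn pays in variance, and these payments add up over blocks.

**Lemma 5.** *Let $r=\lceil D/2\rceil$.*

1. *If $\alpha=1$, $n\ge16$ and $k=\lceil n/M\rceil$, then $\displaystyle\mathcal R_D\ge\frac{\lfloor n/(4k)\rfloor}{96\,S_r(k)}$.*
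2. *In the setting of Theorem 1 with $\theta>0$, we have $\mathcal R_D\ge n^{\min\{\theta-r(1-\theta),\,2\alpha\theta\}-o(1)}$.*

The last ingredient is the classical regression bound, adapted to our loss.

**Lemma 6.** *In the setting of Theorem 1, every rule has risk at least $c\,\ell^{-\beta}$ for large $n$.*

Lemmas 5(2) and 6 give the lower bound for $\theta>0$. For $\theta=0$, Lemma 6 suffices. ∎

**Proof of Theorem 2.** Apply Lemma 5(1), where $k=\lceil\kappa\log n\rceil$. For every $\tau\in(0,1)$,
$$S_r(k)\le\tau^{-r}(1+\tau\chi)^k\le\tau^{-r}e^{\tau\chi k}.$$
Choose $\tau$ with $\tau\chi\kappa\le1/5$, and then $c$ with $c\log(1/\tau)\le1/5$. This gives $S_r(k)=O(n^{2/5})$, and hence $\mathcal R_D\ge n^{3/5-o(1)}$. ∎

## 6 Concluding remarks

Theorem 1 leaves a factor $n^{o(1)}$ undetermined. The constants in Algorithm 1 grow quickly with $p$, because of the division by $\rho_q$, and we make no claim that it is practical.

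For the uniform noise on $[-\gamma,\gamma]$ used in the experiments of [7], we have only a partial result. If $1/4<\gamma<1/2$, the risk at order $D$ diverges when $\theta>D/(D+1)$ (see the end of Appendix D). We do not know whether this exponent is sharp. It would also be interesting to treat unknown $\sigma$, and two-dimensional grids, where many paths join each pair of points.

# Supplementary material

## A Proof of Lemma 1

We use this form of the Artin–Rees lemma [1, Chapter 10]: if $I,I'$ are ideals of a commutative Noetherian ring and $q\ge1$, then $I^Q\cap I'\subset I^qI'$ for all large $Q$. By induction, any finitely many ideals $L_a$ satisfy
$$\textstyle\bigcap_aL_a^Q\subset\prod_aL_a^q\qquad\text{for all large }Q. \tag{A.1}$$
We first deduce a standard gluing property.

**Claim.** *Given ideals $I_1,\dots,I_m$ of such a ring and $p\ge1$, there is $P\ge p$ with the following property. If $g_a-g_b\in(I_a+I_b)^P$ for all $a,b$, then some $g$ satisfies $g-g_a\in I_a^p$ for all $a$.*

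We induct on $m$, the case $m=1$ being trivial. Put $L_a=I_a+I_m$ for $a<m$. Since $L_a^{2p}\subset I_a^p+I_m^p$, (A.1) gives $Q\ge p$ with
$$\textstyle\bigcap_{a<m}L_a^Q\subset\prod_{a<m}I_a^p+I_m^p .$$
For a large enough $P\ge Q$, the induction hypothesis provides $g'$ with $g'-g_a\in I_a^Q$ for all $a<m$. Then $g'-g_m\in L_a^Q$ for all $a<m$. Hence $g'-g_m=u+v$ with $u\in\prod_{a<m}I_a^p$ and $v\in I_m^p$. The element $g=g'-u$ proves the claim.

We apply it in the Noetherian ring $\mathbb C[\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]$, where $\zeta_a=e^{2\pi\iota t_a}$. Call $A\subset[d]$ a *majority* if $|A|=d-r+1$. Every majority has at least two elements, and any two majorities intersect. Let $I_A$ be the ideal generated by the $\zeta_a-\zeta_b$ with $a,b\in A$, and take $P$ from the claim. We construct complex $K$ and $\Theta$. Their real parts then satisfy the lemma.

*Construction of $\Phi$.* Expand
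$$\Pi(s;\mathbf u):=\prod_{a=1}^{d-1}\big(1-e^{2\pi\iota(s-u_a)}\big)^P=1+\sum_{\mathbf j\ne0}c_{\mathbf j}\,e^{2\pi\iota\sum_aj_a(s-u_a)} .$$
All $j_a$ are nonnegative, so we may define
$$\Phi(s;\mathbf u)=s+\sum_{\mathbf j\ne0}\frac{c_{\mathbf j}}{2\pi\iota\sum_aj_a}\,e^{2\pi\iota\sum_aj_a(s-u_a)} .$$
This has the required form, and
$$|\partial_s\Phi(s;\mathbf u)|=|\Pi(s;\mathbf u)|\le C\min_a|s-u_a|^P . \tag{A.2}$$
Integrating (A.2) gives property 1.

*Construction of $K$.* Put
$$G(s;\mathbf t)=\Phi(s;t_2,\dots,t_d)-\Phi(s;t_1,\dots,t_{d-1}),\qquad G_a(\mathbf t)=G(t_a;\mathbf t).$$
The terms linear in $s$ cancel, so each $G_a$ belongs to the ring.

Let $a\ne b$. Each of the two lists of arguments omits only one index, so it contains $t_a$ or $t_b$. By (A.2), $|G_a-G_b|\le C|t_a-t_b|^{P+1}$ for real $\mathbf t$. Multiply $G_a-G_b$ by a monomial to clear negative powers, and expand it in powers of $\zeta_a-\zeta_b$ with coefficients free of $\zeta_a$. The bound forces the first $P$ coefficients to vanish on the torus, and hence identically. So $(\zeta_a-\zeta_b)^P$ divides $G_a-G_b$.

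For a majority $A$, set $g_A=G_{\min A}$. Given majorities $A,A'$, pick $b\in A\cap A'$. Then
$$g_A-g_{A'}=(G_{\min A}-G_b)+(G_b-G_{\min A'})\in I_A^P+I_{A'}^P .$$
The claim gives $K$ with $K-g_A\in I_A^p$ for every majority $A$.

Under the hypothesis of property 2, some majority $A$ has $|t_a-s|\le\omega$ for all $a\in A$. The generators of $I_A$ are then $O(\omega)$, so $|K-g_A|\le C\omega^p$. Both lists contain an index of $A$, so (A.2) gives $|g_A(\mathbf t)-G(s;\mathbf t)|\le C\omega^{P+1}$. This proves property 2. ∎

## B Proof of Lemma 2

Let $T$ be the edge-difference matrix of the system, $L=T^\top T$ the graph Laplacian, and $\mathbf b$ the right-hand side. Put $l=\lceil k/2\rceil$. Let $B$ and $B'$ be the averaging intervals for $a$ and for $1$, and let $\mathbf s=(\mathbf 1_B-\mathbf 1_{B'})/l$. Then
$$\widehat f_a-\widehat f_1=\langle\mathbf w,\mathbf b\rangle,\qquad \mathbf w=TL^\dagger\mathbf s,\qquad T^\top\mathbf w=\mathbf s .$$

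Move from $B'$ to $B$ by at most $n/l$ translations, each of length $l$ except for a possibly shorter last one. By Jensen's inequality, the squared difference between the averages of a vector $\mathbf v$ over two successive intervals is at most $l^{-2}\sum(v_i-v_j)^2$, with $i$ ranging over one interval and $j$ over the other. Each such pair with $i\ne j$ is an edge, since $2l-1\le k$. In total, each edge occurs at most three times. By Cauchy–Schwarz,
$$\langle\mathbf s,\mathbf v\rangle^2\le3nl^{-3}\,\mathbf v^\top L\mathbf v .$$
Taking $\mathbf v=L^\dagger\mathbf s$ gives $\|\mathbf w\|_2^2\le24n/k^3$. There are at most $nk$ edges, so $\|\mathbf w\|_1\le5n/k$.

By (3.1), $\mathbb Eb_{ij}=\psi(f_j-f_i)=f_j-f_i+O(\omega^p)$. Hence
$$\mathbb E\langle\mathbf w,\mathbf b\rangle=\langle\mathbf s,\mathbf f\rangle+O(n\omega^p)=f_a-f_1+O(\omega+n\omega^p).$$
The entries of $\mathbf b$ are bounded, and each is correlated with at most $4k$ entries. So the variance is at most $Ck\|\mathbf w\|_2^2\le Cn/k^2$. Use the shift $c=\widehat f_1-f_1$ in the loss. ∎

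## C Proof of Lemma 3

It suffices to bound $\mathbb E(\widehat f_a-f_a+f_1)^2$ for each $a$. Put $\omega_0=(k_0/\ell)^\alpha$. If $a<2k_0$, then $|f_a-f_1|\le C\omega_0$ and we are done. In the other two cases, $f$ oscillates by at most $\omega$ on each window $B_j\cup\dots\cup B_{j+d-1}$, since the window spans at most $2dk$ indices (with the original value of $d$).

*A variance bound.* Let $F$ be a real trigonometric polynomial of degree at most $C$ in at most $d$ variables. For a set $A$ of these variables, let $F_A$ be the function of $(t_j)_{j\in A}$ obtained by averaging every other variable $t_j$ over the values $f_i$, $i\in B_j$.

Write $Z_{j,q}=\mathbb EZ_{j,q}+\xi_{j,q}$ and expand $\mathcal U[F]$, as in Hoeffding's decomposition [12]. The part with factors $\xi$ exactly at the positions in $A$ is
$$\sum_{\mathbf q}c_{\mathbf q}(F_A)\prod_{j\in A}\xi_{j,q_j},$$
where $c_{\mathbf q}(F_A)$ are the Fourier coefficients of $F_A$. There are boundedly many of these, each of modulus at most $\|F_A\|_\infty$. The blocks are independent, and $\mathbb E|\xi_{j,q}|^2\le C/|B_j|$. Therefore
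$$\operatorname{Var}\mathcal U[F]\le C\sum_{A\ne\emptyset}\|F_A\|_\infty^2\prod_{j\in A}|B_j|^{-1}. \tag{C.1}$$

*Telescoping.* Let $s_j$ be the value of $f$ at the first point of $B_j$. Define
$$\Phi_j=\Phi(s_j;t_j,\dots,t_{j+d-2}),\qquad \Delta_j=K(t_j,\dots,t_{j+d-1})-\Phi_{j+1}+\Phi_j .$$
These are trigonometric polynomials of bounded degree in $\mathbf t$, and
$$\widehat f_a=\mathcal U[\Phi_{J-d+2}]-\mathcal U[\Phi_1]+\sum_{j=1}^{J-d+1}\mathcal U[\Delta_j].$$

The first two terms involve only end blocks. As $\Theta$ is Lipschitz, their means are $f_a+\Theta(\mathbf 0)+O(\omega_0)$ and $f_1+\Theta(\mathbf 0)+O(\omega_0)$. Their variances are $O(1/k_0)$, by (C.1) applied to the bounded functions $\Phi_j-s_j$.

Since $|s_{j+1}-s_j|\le\omega\le1$, we have $\|\Delta_j\|_\infty\le C$. Suppose that all but at most $r-1$ arguments of $\Delta_j$ are within $\omega$ of $s_j$. At least two arguments are then within $\omega$ of $s_j$, so one of $t_{j+1},\dots,t_{j+d-1}$ is. The two parts of Lemma 1 now give $|\Delta_j|\le C\omega^p$. Consequently
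$$\|(\Delta_j)_A\|_\infty\le C\omega^p\qquad\text{whenever }|A|\le r-1 .$$

The case $A=\emptyset$ gives $|\mathbb E\,\mathcal U[\Delta_j]|\le C\omega^p$. By (C.1), the variance of $\mathcal U[\Delta_j]$ is at most $C(\omega^{2p}+k^{-r})$ if the window contains no end block. There are at most $n/k$ such windows. For each of the at most $2d$ remaining windows, the variance is at most $C/k_0$.

Terms whose indices differ by $d$ or more are independent. So the variance of the sum is at most $2d$ times the sum of the variances. Adding the squared bias proves the lemma. ∎

## D Proof of Lemma 4

Let $p_{0,i}$ and $p_{1,i}$ be the densities of the $i$-th sample. They are images modulo 1 of Gaussians whose means differ by at most $1/2$. By data processing, their $\chi^2$-divergence is at most $\chi$ in both directions. Set
$$Q(s)=\int U\prod_{i=1}^k\big((1-s)p_{0,i}+sp_{1,i}\big)=\sum_ja_js^j .$$
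Each term of $U$ involves at most $2r$ samples, and the other factors integrate to 1. So $\deg Q\le2r$. With $h_i=p_{1,i}/p_{0,i}-1$, the coefficients are
$$a_j=\mathbb E_0\Big[U\sum_{|A|=j}\prod_{i\in A}h_i\Big].$$

Write $Q$ in the Bernstein basis, as $Q(s)=\sum_{m=0}^{2r}b_m\binom{2r}ms^m(1-s)^{2r-m}$. The $m$-th Bernstein coefficient of $s^j$ is $\binom mj/\binom{2r}j$. So the middle coefficient of $Q$ satisfies
$$b_r-\mathbb E_0U=\sum_{j=1}^r\frac{\binom rj}{\binom{2r}j}\,a_j .$$
The weights are at most 1. Under $\mathbb P_0$, the products $\prod_{i\in A}h_i$ with $A\ne\emptyset$ are centred and orthogonal, with second moments at most $\chi^{|A|}$. By Cauchy–Schwarz,
$$|b_r-\mathbb E_0U|\le\sqrt{S_r(k)\operatorname{Var}_0U}.$$
The substitution $s\mapsto1-s$ exchanges the two laws and leaves $b_r$ unchanged. The same bound therefore holds under $\mathbb P_1$, and the triangle inequality finishes the proof. ∎

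*Uniform noise.* If $1/4<\gamma<1/2$, the supports of $p_{0,i}$ and $p_{1,i}$ meet in a set of measure at least $4\gamma-1$. Let $\mathbb P_*$ be the product of the uniform laws on these sets. Each factor has $\chi^2$-divergence at most $2\gamma/(4\gamma-1)$ relative to both $p_{0,i}$ and $p_{1,i}$. Interpolate from each of $\mathbb P_0,\mathbb P_1$ to $\mathbb P_*$, and bound $a_1+\dots+a_D$ as above. This gives Lemma 4 for order $D$, with $S_D(k)$ in place of $S_r(k)$ and $\chi=2\gamma/(4\gamma-1)$. Appendix E then applies with $r$ replaced by $D$.

## E Proof of Lemma 5

Let $n\ge16$ and $Jk\le n/4$. Place $J$ adjacent cells inside $[1/3,2/3]$, each made of $k$ grid steps. Let $B_b$ be the $k$ indices in the $b$-th cell, omitting its right endpoint.

For $\mathbf X\in\mathbb Z^J$, let $f_{\mathbf X}$ be the continuous function that is zero before the cells, rises linearly by $X_b$ across cell $b$, and is constant afterwards. Its final value is $W(\mathbf X)=\sum_bX_b$. The law of the samples in $B_b$ depends only on $X_b$, and the law of the samples outside the blocks does not depend on $\mathbf X$. Call $\mathbf X$ *admissible* if $f_{\mathbf X}\in\mathcal H(\alpha,M)$.

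Fix a rule of order $D$, and let $R$ be six times its risk. Let $V$ be the average of $\widehat f_i$ over $x_i\ge2/3$ minus its average over $x_i\le1/3$. Each of these sets has at least $n/3$ indices. By Cauchy–Schwarz, $\mathbb E_{\mathbf X}(V-W(\mathbf X))^2\le R$ for admissible $\mathbf X$. For such $\mathbf X$, define
$$\varepsilon(\mathbf X)=\mathbb E_{\mathbf X}V-W(\mathbf X),\qquad v_b(\mathbf X)^2=\operatorname{Var}_{\mathbf X}\big(\mathbb E_{\mathbf X}[V\mid y_i,\ i\in B_b]\big),$$
with $v_b\ge0$. Set both to zero for other $\mathbf X$. The centred conditional expectations are projections of $V$ onto mutually orthogonal spaces. Hence, for all $\mathbf X$,
$$\varepsilon(\mathbf X)^2\le R,\qquad\sum_bv_b(\mathbf X)^2\le R. \tag{E.1}$$

Let $\mathbf e_b$ be the $b$-th unit vector. The conditional expectation defining $v_b$ is the same function of the samples under $\mathbf X$ and under $\mathbf X+\mathbf e_b$, and it has order $D\le2r$. If both vectors are admissible, Lemma 4 gives, with $S=S_r(k)$,
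$$1\le\varepsilon(\mathbf X)-\varepsilon(\mathbf X+\mathbf e_b)+\sqrt S\,\big(v_b(\mathbf X)+v_b(\mathbf X+\mathbf e_b)\big). \tag{E.2}$$

**Part 1.** Take $k=\lceil n/M\rceil$ and $J=\lfloor n/(4k)\rfloor$, which we may assume positive. Every $\mathbf X\in\{0,1\}^J$ is admissible. Average (E.2) over the edges of this cube in direction $b$, and sum over $b$. With $\mathbf X$ uniform on the cube, (E.1) and Cauchy–Schwarz give
$$J\le2\,\mathbb E\Big[\varepsilon(\mathbf X)\sum_b(1-2X_b)\Big]+2\sqrt S\;\mathbb E\sum_bv_b(\mathbf X)\le2\sqrt{JR}+2\sqrt{SJR}.$$
As $S\ge1$, this yields $R\ge J/(16S)$, which is the assertion.

**Part 2.** For small $\alpha$, independent turns would leave the Hölder class. We use a Gaussian prior that stays in the class with high probability and tolerates the addition of one turn. Finite shifts of a prior were used for lower bounds in [5].

Let $J$ be a large power of two, to be chosen, and let $k=\lfloor n/(4J)\rfloor$. For each dyadic interval $I\subset[J]$ with $|I|\ge2$, let $\mathbf h_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. With $J$ independent standard Gaussians $\mathbf g=(g_0,(g_I)_I)$, put
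$$\mathbf Y=J^{\alpha-1}g_0\mathbf 1+\sum_I|I|^{\alpha-1}g_I\mathbf h_I,\qquad G_b=\sum_{b'\le b}Y_{b'},\qquad X_b=\lfloor G_b\rfloor-\lfloor G_{b-1}\rfloor .$$

*Admissibility.* The event $\mathcal G=\{\|\mathbf g\|_\infty\le2\sqrt{\log J}\}$ has probability at least $1-2/J$. The intervals of a given length $m$ contribute to $|G_b-G_{b'}|$ at most
$$\|\mathbf g\|_\infty\min\{m^\alpha,\ m^{\alpha-1}|b-b'|\}\le\|\mathbf g\|_\infty|b-b'|^\alpha .$$
The term with $g_0$ obeys the same final bound. Rounding and adding one turn change an increment by at most 2. Linear interpolation increases a Hölder constant by a factor of at most 3, and the cells have length at least $1/(8J)$.

So on $\mathcal G$, the functions $f_{\mathbf X}$ and all $f_{\mathbf X+\mathbf e_b}$ have Hölder constant at most $C(\log J)^{3/2}J^\alpha$. Choose the largest $J$ for which this is at most $M$. Then $J=n^{\theta-o(1)}$ and $k=n^{1-\theta+o(1)}$.

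*Adding a turn.* The Haar expansion of a unit vector is $\mathbf e_b=J^{-1}\mathbf 1+\sum_I|I|^{-1}h_I(b)\,\mathbf h_I$. Hence shifting $\mathbf g$ by
$$\mathbf u_b=\big(J^{-\alpha},\ (|I|^{-\alpha}h_I(b))_I\big)$$
adds $\mathbf e_b$ to $\mathbf Y$, and therefore to $\mathbf X$. With $\Lambda_b=\exp(\langle\mathbf g,\mathbf u_b\rangle-\|\mathbf u_b\|^2/2)$, every bounded $F$ satisfies
$$\mathbb EF(\mathbf X+\mathbf e_b)=\mathbb E[\Lambda_bF(\mathbf X)].$$
Summing over dyadic lengths gives $\|\mathbf u_b\|^2\le C$ and
$$\sum_{b,b'}|\langle\mathbf u_b,\mathbf u_{b'}\rangle|\le J^{2-2\alpha}+\sum_I|I|^{2-2\alpha}\le C(J+J^{2-2\alpha})\log J .$$
Since $\mathbb E\Lambda_b\Lambda_{b'}=e^{\langle\mathbf u_b,\mathbf u_{b'}\rangle}$, it follows that
$$\mathbb E\Lambda_b^2\le C,\qquad\mathbb E\Big(\sum_b(1-\Lambda_b)\Big)^2\le C(J+J^{2-2\alpha})\log J .$$

*Conclusion.* Inequality (E.2) holds on $\mathcal G$. Off $\mathcal G$, its right-hand side is at least $-2\sqrt R$. Summing over $b$ and taking expectations, we obtain
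$$J-2-4\sqrt R\le\mathbb E\Big[\varepsilon(\mathbf X)\sum_b(1-\Lambda_b)\Big]+\sqrt S\;\mathbb E\sum_b(1+\Lambda_b)\,v_b(\mathbf X).$$
By (E.1) and Cauchy–Schwarz, the right-hand side is at most
$$C\sqrt R\,\Big(\sqrt{(J+J^{2-2\alpha})\log J}+\sqrt{SJ}\Big).$$
Finally $1\le S\le Ck^r$, so
$$R\ge\frac c{\log J}\min\Big\{\frac J{k^r},\ J^{2\alpha}\Big\}=n^{\min\{\theta-r(1-\theta),\,2\alpha\theta\}-o(1)}.\qquad∎$$

## F Proof of Lemma 6

Let $m=\lceil\ell^\beta\rceil$, and take $\lfloor(n-1)/(4m)\rfloor$ adjacent cells of $4m$ grid steps. On each cell, let $f$ be one period of a sine wave of amplitude $1/(2\sqrt m)$, with an independent uniform sign. Let $f$ vanish elsewhere. Then
$$|f(x)-f(x')|\le m^{-1/2}\min\{1,\ n|x-x'|/m\}\le n^\alpha m^{-\alpha-1/2}|x-x'|^\alpha\le M|x-x'|^\alpha .$$

The sampled waves have squared norm $1/2$. They are orthogonal to each other and to constant vectors. By Bessel's inequality, $n$ times the loss is at least the sum of the squared errors along the normalized waves.

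Even if the values $f_i+\eta_i$ are revealed, the coefficient along each normalized wave is an independent $\pm1/\sqrt2$ observed in $\mathcal N(0,\sigma^2)$ noise. Its Bayes squared error is a positive constant depending only on $\sigma$. The risk is therefore at least $c/m$, and $m\le2\ell^\beta$. ∎
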